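\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{\bf Oracle inequalities at the Fisher information bound\\
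for bilinear regression and inductive matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study low-rank bilinear regression and its missing-data version, inductive matrix completion. Known oracle inequalities for these models have a remainder of order at least $\sigma^2r(p+k)$, where $\sigma^2$ bounds the noise variance. For identically distributed errors and designs of small leverage, we lower it to $(1/I+o(1))\,r(p+k-r)$, where $I$ is the Fisher information of the unknown error law. We prove that this constant cannot be improved. The rank is unknown and unrestricted, and nothing is assumed on the singular values or singular vectors of the signal. The estimator is the mode of a quasi-posterior computed from score-transformed data, and the proof rests on a universality result for singular values that holds for every signal. We obtain the same constant in inductive matrix completion under product sampling.
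\end{abstract}

\section{Introduction}

We consider the bilinear regression, or growth curve, model $Y=XM^*Z+E$, in which $X$ and $Z$ are known and the $p\times k$ matrix $M^*$ is close to a matrix of low rank \cite{PR}. When only randomly chosen entries of $Y$ are seen, the problem is called inductive matrix completion.

Mai \cite{Mai} analysed a quasi-Bayesian estimator in both settings, building on \cite{MA,Dal}. Suppose that the noise is sub-exponential with variance at most $\sigma^2$ and that $\|XM^*Z\|_\infty\le C$. Theorem~1 of \cite{Mai} bounds the squared prediction error, with high probability and for every $\bar M$ of rank $r$, by
\begin{equation}\label{eq:mai}
(1+\delta)\|X\bar MZ-XM^*Z\|_F^2+\frac{32(1+\delta)^2}{\delta}(\sigma^2+C^2)\,r(p+k+2)\log(\cdots)+\text{smaller terms},
\end{equation}
where the logarithm involves the dimensions and the norms of $X$, $Z$ and $\bar M$. Theorem~3 there is the analogue for inductive matrix completion.

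Sharper results are known. Under sub-Gaussian noise, rank and nuclear norm penalties remove the logarithm in multivariate regression \cite{BSW,KLT}. For a matrix observed in Gaussian noise, the benchmark is $\sigma^2$ times the dimension
\[
d_r=r(p+k-r)
\]
of the set of matrices of rank $r$. Soft thresholding misses it by a factor of up to three \cite{DG}, and the optimal shrinker for fixed rank is given in \cite{GD}. For noisy inductive matrix completion, the recent bounds of \cite{YM} hold at nearly linear sample size, up to factors polynomial in the rank, the condition number and a logarithm.

These bounds scale with the variance of the noise or with a proxy for it. The closest result that does better is due to Montanari, Ruan and Yan \cite{MRY}. For a directly observed, incoherent matrix of low rank, they show that the minimax error in operator norm is governed by the Fisher information of the noise, and they attain it adaptively. Non-Gaussian denoising of random signals is studied in \cite{He,RI}.

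In this work we find the exact constant of the oracle inequality for a general error law. For i.i.d.\ errors with unknown Fisher information $I$, and designs of small leverage, Theorem~\ref{th:blr} and Corollary~\ref{co:blr} replace \eqref{eq:mai} by
\[
(1+o(1))\|X\bar MZ-XM^*Z\|_F^2+(1/I+o(1))\,d_r ,
\]
for all ranks at once and without the bound $C$. The quantity $1/I$ is smaller than the variance for every non-Gaussian law. It is half the variance for Laplace errors and zero for uniform errors. Theorem~\ref{th:low} is a matching lower bound, and Theorem~\ref{th:imc} gives the same constant in inductive matrix completion. For arbitrary designs and errors that are not identically distributed, Corollary~\ref{co:any} gives a remainder of at most $(2+o(1))\sigma^2d_r$.

Several ideas are borrowed. Correcting a pilot estimate with an estimated score on a split sample is classical \cite{Bic}. Entrywise score transforms are used for low-rank matrices in \cite{LKZ,PWBM,MRY}, and our score criterion is a form of score matching, as in \cite{FKXS}. Shrinking singular values along the gradient of the log-Jacobian of the singular value decomposition goes back to Stein \cite{St}; see also \cite{BABP}. The main difficulty is that the transformed noise is neither Gaussian nor exactly isotropic, while the signal is arbitrary. Lemma~\ref{le:univ} resolves it. That lemma is in the spirit of the universality principles of Brailovskaya and van Handel \cite{BvH}, but it compares ordered singular values, with an error proportional to the number of them that the estimator uses.

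Section~\ref{s:blr} treats bilinear regression and introduces the prior. Section~\ref{s:imc} treats inductive matrix completion, and Section~\ref{s:disc} discusses the limits of the results. The proofs are in Appendix~\ref{s:proofs}.

\subsection{Notations}
We write $\ip AB=\Tr(A^\intercal B)$, and $\|A\|_F$ and $\|A\|$ for the Frobenius and operator norms. The norm of a vector is $|\cdot|$, and $A\otimes A$ is the operator $B\mapsto\ip ABA$. For $k\le p$, the singular values of $A\in\R^{p\times k}$ form a vector $s(A)$ in the cone $\cK=\{b\in\R^k:b_1\ge\dots\ge b_k\ge0\}$; we put $b_{k+1}=0$. A best approximation of $\Theta$ of rank at most $r$ is denoted by $\Theta_r$. We set $a_r(\Theta)=\|\Theta-\Theta_r\|_F$ and $t_r(b)=\sum_{j>r}b_j$. The letter $K$ stands for absolute constants that may change from line to line.

\section{Bilinear regression}\label{s:blr}
\subsection{Model}
We observe $Y=F^*+E\in\R^{n\times q}$, where $F^*=XM^*Z$, $X\in\R^{n\times p}$ and $Z\in\R^{k\times q}$. After removing redundant covariates and transposing if needed, we have $\rank X=p\ge k=\rank Z$. Let the columns of $U$ and $V$ be orthonormal bases of the ranges of $X$ and $Z^\intercal$. Put $\Theta^*=U^\intercal F^*V$, and $A_i=U^\intercal e_ae_b^\intercal V$ for an entry $i=(a,b)$. Then
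\[
F_i^*=\ip{A_i}{\Theta^*},\qquad \sum_iA_i\otimes A_i=\mathrm{Id},\qquad
\inf_{\rank\bar M\le r}\|X\bar MZ-F^*\|_F=a_r(\Theta^*).
\]
The maximal leverage is $h=\max_i\|A_i\|_F^2$. For balanced designs it is of order $pk/(nq)$. We keep the noise assumption of \cite{Mai}.

\begin{assume}\label{as:noise}
The errors $E_i$ are independent and centred. For known $\sigma,\xi>0$, they satisfy $\E|E_i|^j\le\sigma^2j!\,\xi^{j-2}/2$ for all integers $j\ge2$.
\end{assume}

When the errors have a common law $P$, let $\mathcal E\sim P$. The Fisher information of $P$ is
\[
I=\sup_{\psi\in C^1_c(\R)}\frac{(\E\psi'(\mathcal E))^2}{\E\psi(\mathcal E)^2}\in(0,\infty].
\]
It is finite exactly when $P$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral \cite[Theorem~4.2]{Hub}.

For an integer $J$, let $\Psi_J$ be the set of functions $\psi$ supported in $[-J,J]$ and bounded by $J$, such that $\psi$ and $\psi'$ are $J$-Lipschitz. Put
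\[
v_J=\sigma^2\inf\{\Var\psi(\mathcal E/\sigma):\ \psi\in\Psi_J,\ \E\psi'(\mathcal E/\sigma)=1\}.
\]
Every smooth compactly supported function lies in some $\Psi_J$, so $\lim_Jv_J\le1/I$. Also $v_J\le2\sigma^2$ as soon as $J\ge J_0$, an absolute constant. Indeed, by Chebyshev's inequality, it is enough to rescale a fixed smooth, compactly supported, $1$-Lipschitz function equal to the identity on $[-10,10]$.

\subsection{Prior specification}
Fix $0<\tau\le1/2$, and put $\nu=p-k+1$ and $\Lambda=\log(1+p)$. On the interior of $\cK$, define the concave function
\[
\cU(z)=\frac1p\Big[\nu\sum_i\log z_i+\sum_{i<j}\log(z_i^2-z_j^2)\Big].
\]
Let $\varrho(0)=0$ and $\varrho'(x)=\tau+(\tau/\Lambda)\log(1+p\min(x,1))$, so that $\tau\le\varrho'\le2\tau$. Set
\[
\pen(B)=\frac1{1-\tau}\max_z\Big\{\cU(z)-\frac12|z-(1-\tau)s(B)|^2\Big\}+\sum_j\varrho(s_j(B)).
\]
Given $v>0$, our prior is $\pi(B)\propto\exp\{-p\pen(B/\sqrt{pv})\}$. For $T\in\R^{p\times k}$, the quasi-posterior proportional to $\exp\{-\|T-B\|_F^2/(2v)\}\pi(B)$ is strongly log-concave (see \eqref{eq:Omega}). Its mode is
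\[
\cD_v(T)=\sqrt{pv}\,\cD(T/\sqrt{pv}),\qquad \cD(T)=\arg\min_B\big\{\tfrac12\|T-B\|_F^2+\pen(B)\big\}.
\]

\subsection{The estimator}\label{s:est}
We take $\sigma$ as the unit of measurement, fix $J\ge J_0$ and set $\tau=1/J$. Each entry is assigned independently to $\cS_0$, $\cS_1$ or $\cS_2$, with probabilities $1/J$, $1/J$ and $1-2/J$. Let $\Gamma_l=\sum_{i\in\cS_l}A_i\otimes A_i$.
\begin{enumerate}
\item \emph{Pilot.} Put $T_0=\Gamma_0^{\dagger}\sum_{i\in\cS_0}Y_iA_i$, where $\dagger$ denotes the pseudo-inverse, and $\Theta^0=\cD_{2J}(T_0)$. Let $F_i$ be the projection of $\ip{A_i}{\Theta^0}$ on the interval with centre $\ip{A_i}{T_0}$ and radius $w=(h\log p)^{1/3}$.
\item \emph{Score.} Let $\widehat\E$ and $\widehat\Var$ refer to the empirical law of the residuals $Y_i-F_i$, $i\in\cS_1$. Put
\[
\hat\psi\in\arg\min_{\psi\in\Psi_J}\big\{\widehat\Var\,\psi+J|\widehat\E\psi'-1|\big\},\qquad
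\hat v=\widehat\Var\,\hat\psi+1/J,\qquad \hat c=\widehat\E(\hat\psi-\mathrm{id}).
\]
\item \emph{Quasi-posterior mode.} Put $\tilde Y_i=F_i+\mathbf 1_{\{i\in\cS_2\}}(\hat\psi(Y_i-F_i)-\hat c)$ and $\widehat F=U\,\cD_{\hat v}(U^\intercal\tilde YV)\,V^\intercal$.
\end{enumerate}

\subsection{Theoretical results}
Limits are taken along arbitrary sequences of models in which $\sigma$ and $\xi$ are fixed. The dimensions, the designs, $M^*$ and the error law may all vary.

\begin{theorem}\label{th:blr}
Let Assumption~\ref{as:noise} hold with identically distributed errors. Fix $J\ge J_0$ and put $\delta=K/\sqrt J$. If $p\to\infty$ and $h\log p\to0$, then with probability tending to one
\[
\|\widehat F-XM^*Z\|_F^2\le\inf_{1\le r\le k}\ \inf_{\rank\bar M\le r}\Big\{(1+\delta)\|X\bar MZ-XM^*Z\|_F^2+(v_J+\delta\sigma^2)\,r(p+k-r)\Big\}.
\]
\end{theorem}

The error law need not be symmetric or have a density. Letting $J$ grow gives the following.

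\begin{corollary}\label{co:blr}
One can choose $J$ as a function of $p$, $h$ and $\xi/\sigma$ only, so that the following holds for every fixed error law satisfying Assumption~\ref{as:noise}. If $p\to\infty$ and $h\log p\to0$, then with probability tending to one
\[
\|\widehat F-XM^*Z\|_F^2\le\inf_{1\le r\le k}\ \inf_{\rank\bar M\le r}\Big\{(1+o(1))\|X\bar MZ-XM^*Z\|_F^2+\Big(\frac1I+o(1)\Big)r(p+k-r)\Big\}.
\]
The terms $o(1)$ do not depend on $r$, $\bar M$ or $M^*$.
\end{corollary}

No estimator has a smaller constant, even if it knows $r$ and the error law.

\begin{theorem}\label{th:low}
Let the errors be i.i.d.\ with $I<\infty$. For all designs, all $1\le r\le k$ and $0<t<1$, and every estimator $\tilde F$,
\[
\inf_{\rank M^*\le r}\PP\big(\|\tilde F-XM^*Z\|_F^2\le t\,r(p+k-r)/I\big)\le\sqrt t .
\]
\end{theorem}

The upper bounds come from a non-asymptotic inequality for the quasi-posterior mode. It applies to sums of small independent matrices, whose entries may be dependent.

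\begin{theorem}\label{th:den}
Let $\Theta\in\R^{p\times k}$, and let $W=\sum_iW_i$ be a finite sum of independent centred matrices. Suppose that, for some $0\le v_-\le v$ and $\lambda>0$,
\[
v_-\|B\|_F^2\le\Var\ip BW\le v\|B\|_F^2\quad\text{for all }B,\qquad
\sum_i\E\big[\|W_i\|_F^2e^{\|W_i\|_F/\lambda}\big]\le p^3v .
\]
If $\varepsilon\in(0,1)$ and $(\lambda+\sqrt v)/\sqrt{pv}\le(\tau/\log(3p/\varepsilon))^K$, then with probability at least $1-\varepsilon$
\[
\|\cD_v(\Theta+W)-\Theta\|_F^2\le(1+K\tau)\min_{1\le r\le k}\big\{a_r(\Theta)^2+(2v-v_-)d_r\big\}.
\]
\end{theorem}

Applied to the untransformed data, it covers every design.

\begin{corollary}\label{co:any}
Let Assumption~\ref{as:noise} hold, and put $\sigma_-^2=\min_i\Var E_i$. If $(1+2\xi/\sigma)/\sqrt p\le(\tau/\log(3p/\varepsilon))^K$, then $\check F=U\cD_{\sigma^2}(U^\intercal YV)V^\intercal$ satisfies, with probability at least $1-\varepsilon$,
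\[
\|\check F-XM^*Z\|_F^2\le(1+K\tau)\inf_{1\le r\le k}\ \inf_{\rank\bar M\le r}\big\{\|X\bar MZ-XM^*Z\|_F^2+(2\sigma^2-\sigma_-^2)d_r\big\}.
\]
\end{corollary}

\section{Inductive matrix completion}\label{s:imc}
\subsection{Model and method}
We now observe $m$ i.i.d.\ pairs $(\mathcal I_i,Y_i)$, where $\mathcal I_i\sim\Pi$ and $Y_i=(XM^*Z)_{\mathcal I_i}+\mathcal E_i$. The loss is measured by $\|F\|_{F,\Pi}^2=\E F_{\mathcal I_1}^2$.

\begin{assume}\label{as:imc}
The errors are independent of the positions and satisfy Assumption~\ref{as:noise} with constants $\sigma'$ and $\xi$. We have $\|XM^*Z\|_\infty\le C$ for a known $C$. The law $\Pi$ is a known product law, for instance the uniform one.
\end{assume}

In this section $\sigma^2=\sigma'^2+C^2$. For $\mathcal I_i=(a,b)$, put $A_i=X^\intercal e_ae_b^\intercal Z^\intercal$. Since $\Pi$ is a product law, we can whiten the row and column features separately, dropping null directions. We may thus assume that $\E A_1\otimes A_1=\mathrm{Id}$ and $k\le p$, so that $\|XMZ\|_{F,\Pi}=\|M\|_F$. Define
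\[
\mu=\frac{\operatorname{ess\,sup}\|A_1\|_F^2}{pk},\qquad \varkappa=\sup_{\|B\|_F=1}\E\ip{A_1}B^4,\qquad
R_m=\min_{1\le r\le k}\Big\{a_r(M^*)^2+\frac{\sigma^2d_r}m\Big\}.
\]
For example, $\mu=1$ and $\varkappa\le9$ when the features are independent random signs.

Take $\sigma$ as the unit and $\tau=1/J$. Split the sample into blocks with $|\cS_0|=|\cS_1|=m_0=\lceil m/J\rceil$ and $|\cS_2|=m_2=m-2m_0$. The pilot is $\Theta^0=\cD_{1/m_0}(m_0^{-1}\sum_{\cS_0}Y_iA_i)$, and $F_i=\ip{A_i}{\Theta^0}$. Compute $\hat\psi$, $\hat v$ and $\hat c$ as in Section~\ref{s:est}, and put
\[
\widehat M=\cD_{\hat v/m_2}\Big(\Theta^0+\frac1{m_2}\sum_{i\in\cS_2}\big(\hat\psi(Y_i-F_i)-\hat c\big)A_i\Big).
\]

\subsection{Theoretical results}
\begin{theorem}\label{th:imc}
Let Assumption~\ref{as:imc} hold, fix $J\ge J_0$ and put $\delta=K/\sqrt J$. If $p\to\infty$, $m/(\mu k\log^Kp)\to\infty$ and $\varkappa R_m\to0$, then with probability tending to one
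\[
\|X\widehat MZ-XM^*Z\|_{F,\Pi}^2\le\inf_{1\le r\le k}\ \inf_{\rank\bar M\le r}\Big\{(1+\delta)\|X\bar MZ-XM^*Z\|_{F,\Pi}^2+(v_J+\delta\sigma^2)\frac{r(p+k-r)}m\Big\}.
\]
For a fixed error law and $J\to\infty$ slowly enough, the remainder is at most $(1/I+o(1))\,r(p+k-r)/m$.
\end{theorem}

\begin{remark}\label{re:imc}
If $M^*$ has rank $r$ and $\mu,\varkappa$ are bounded, the sample size conditions hold as soon as $m\gg d_r+k\log^Kp$. The bound $C$ does not enter the leading constant. Theorem~\ref{th:low} also holds in this model, with the norm $\|\cdot\|_{F,\Pi}$ and $mI$ in place of $I$, the infimum being over all $M^*$ of rank at most $r$.
\end{remark}

\section{Discussion and conclusion}\label{s:disc}
In both models, each of the $r(p+k-r)$ free parameters costs the inverse Fisher information, as in a regular parametric problem. To first order, nothing is paid for not knowing the rank or the error law.

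These results do not contain those of \cite{Mai} in every regime. They need $p$ to be large, and we have not optimised how large. The Fisher constant is proved for identically distributed errors and small leverage; otherwise we only have Corollary~\ref{co:any}. Theorem~\ref{th:imc} needs a known product sampling law and conditions on the features, whereas \cite{Mai} allows any $\Pi$, $X$ and $Z$. The exact constant for a general $\Pi$ is not determined here. Finally, we study the mode of the quasi-posterior and prove no contraction result.

\appendix
\section{Appendix: proofs}\label{s:proofs}
We first analyse $\cD$ under Gaussian noise. We then prove the universality lemma and Theorem~\ref{th:den}, from which the other upper bounds follow.

\subsection{Preliminary lemmas}
We use freely the inequalities of von Neumann, $\ip AB\le\ip{s(A)}{s(B)}$, of Mirsky, $|s(A)-s(B)|\le\|A-B\|_F$, and of Weyl, $|s_j(A)-s_j(B)|\le\|A-B\|$. For these, for majorization and for derivatives of matrix functions, see \cite{Bha}. Write $[Q]_\ell=(\E|Q|^\ell)^{1/\ell}$.

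\begin{lemma}[Matrix Bernstein inequality \cite{Tro}]\label{le:bern}
Let $S_i$ be independent centred symmetric $d\times d$ matrices with $\|S_i\|\le\lambda$, and let $\|\sum\E S_i^2\|\le v$. Then $\PP(\|\sum S_i\|\ge t)\le2d\exp\{-t^2/(2v+2\lambda t/3)\}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~2]{BBLM}}]\label{le:bblm}
Let $Q$ be a real function of independent variables. Let $Q_i$ be its value when the $i$-th variable is replaced by an independent copy, and let $\E'$ integrate over the copies. For $\ell\ge2$,
\[
[Q-\E Q]_\ell^2\le K\ell\,\Big[\sum_i\E'(Q-Q_i)^2\Big]_{\ell/2}.
\]
\end{lemma}

Put $\tilde\varrho(x)=\varrho(x)+\tau x^2/2$. For $p\ge2$ we have $\tilde\varrho''(x)\ge\max\{\tau,\ \tau/(\Lambda(x+1/p))\}$ almost everywhere. Expanding the square in the definition of $\pen$ gives $\frac12\|B\|_F^2+\pen(B)=\Omega(s(B))$, where
\begin{equation}\label{eq:Omega}
\Omega(b)=\max_z\Big\{\ip bz+\frac{\cU(z)-|z|^2/2}{1-\tau}\Big\}+\sum_j\tilde\varrho(b_j).
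\end{equation}
The maps $B\mapsto\ip{s(B)}z$, for $z\in\cK$, and $B\mapsto\sum_j\varrho(s_j(B))$ are convex. So $\Omega\circ s$ is $\tau$-strongly convex, and $\cD$ is the gradient of its convex conjugate. In particular $\cD$ is Lipschitz, and its Jacobian is positive semidefinite almost everywhere. By von Neumann's inequality, $\cD(T)$ has the singular vectors of $T$, and its singular values $b=b(y)$ maximise $\ip by-\Omega(b)$ over $\cK$, where $y=s(T)$.

\begin{lemma}\label{le:det}
Let $2\Lambda/p\le\tau^2\le1/4$. For almost every $T$ and all $1\le r\le k$,
\[
2\ip by-|b|^2-\frac2p\dv\cD(T)\ge\sum_{i\le r}y_i^2-(2+10\tau)\frac{d_r}p+\tau t_r(b).
\]
\end{lemma}

\begin{proof}
Let $\phi=\nabla\cU$, so that $p\phi_i(z)=\nu/z_i+\sum_{j\ne i}2z_i/(z_i^2-z_j^2)$.

\emph{Step 1: an inequality for $\phi$.} We have the classical log-gas identities
\[
\ip z{\phi(z)}=\frac{k(\nu+k-1)}p=k,\qquad
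p^2|\phi(z)|^2=\sum_i\frac{\nu^2}{z_i^2}+\sum_{i\ne j}\frac{4z_i^2}{(z_i^2-z_j^2)^2}.
\]
In the second, the terms linear in $\nu$ cancel by antisymmetry. Those with three distinct indices cancel because the cyclic sum of $z_i^2/((z_i^2-z_j^2)(z_i^2-z_l^2))$ is zero.

Let $z^-=(z_{r+1},\dots,z_k)$, and let $\phi^-$ be the field computed from $z^-$ alone, with the same $\nu$ and $p$. The same computations give $|\phi^-|\le|\phi(z)|$ and $\ip{z^-}{\phi^-}=(p-r)(k-r)/p=k-d_r/p$. Hence
\begin{equation}\label{eq:coul}
|z-\phi(z)|^2\ge|z-\phi(z)|^2-|z^--\phi^-|^2\ge\sum_{i\le r}z_i^2-2d_r/p .
\end{equation}

\emph{Step 2: optimality conditions.} We may assume that $y$ is in the interior of $\cK$ and that the Lipschitz map $b(\cdot)$ is differentiable at $y$. The maximiser $z$ in \eqref{eq:Omega} is unique and interior, and $z=(1-\tau)b+\phi(z)$. Put
\[
x=\nabla\Omega(b)=z+\tau b+\varrho'(b)=b+\phi(z)+\varrho'(b).
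\]
Optimality of $b$ on $\cK$ means that $\sum_{i\le j}(x_i-y_i)\ge0$ for all $j$, with equality when $b_j>b_{j+1}$. Thus $\ip by=\ip bx$ and $\sum_{i\le r}y_i^2\le\sum_{i\le r}x_i^2$.

We claim that $\ip b{\phi(y)}\le\ip b{\phi(z)}$. By summation by parts, it is enough to show that $c_j(y)\le c_j(z)$ whenever $b_j>b_{j+1}$, where
\[
c_j(y)=p\sum_{i\le j}\phi_i(y)=\sum_{i\le j}\frac\nu{y_i}+\sum_{i<i'\le j}\frac2{y_i+y_{i'}}+\sum_{i\le j<l}\Big(\frac1{y_i-y_l}+\frac1{y_i+y_l}\Big).
\]
Consider the convex set of positive vectors whose first $j$ coordinates all exceed the others. On it, $c_j$ is convex, symmetric within each of the two groups, and nondecreasing in the second group. The first group of $x$ majorizes that of $y$, and the second group of $x$ weakly majorizes that of $y$. So $c_j(y)\le c_j(x)$. Since $x-z\in\cK$, every denominator is at least as large at $x$ as at $z$, so $c_j(x)\le c_j(z)$. The claim follows, and it gives
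\begin{equation}\label{eq:gain}
2\ip by-|b|^2-2\ip b{\phi(y)}\ge|b|^2+2\ip b{\varrho'(b)} .
\end{equation}

\emph{Step 3: bounding the right-hand side.} Write $\phi_i=\phi_i(z)$. Substituting $z=(1-\tau)b+\phi(z)$ in \eqref{eq:coul} yields
\[
\sum_{i\le r}\Big(2b_i\phi_i+\frac{\phi_i^2}{1-\tau}\Big)\le\sum_{j>r}b_j^2+\frac{2d_r}{p(1-\tau)}.
\]
Also $(\phi_i+\varrho'(b_i))^2\le\phi_i^2/(1-\tau)+\varrho'(b_i)^2/\tau\le\phi_i^2/(1-\tau)+4\tau$. Expanding $x_i^2$ and using $r\le d_r/p$, we get
\begin{equation}\label{eq:top}
\sum_{i\le r}y_i^2\le\sum_{i\le r}x_i^2\le|b|^2+2\ip b{\varrho'(b)}-2\tau t_r(b)+(2+8\tau)d_r/p .
\end{equation}

\emph{Step 4: the divergence.} The standard formula for spectral estimators \cite{St,CST} reads
\begin{equation}\label{eq:div}
\dv\cD(T)=\sum_i\frac{\partial b_i}{\partial y_i}+(p-k)\sum_i\frac{b_i}{y_i}+2\sum_{i<j}\frac{y_ib_i-y_jb_j}{y_i^2-y_j^2}.
\end{equation}
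The last two terms add up to at most $p\ip b{\phi(y)}$. Adding the optimality conditions at $y$ and at another point $\tilde y$, with $\tilde b=b(\tilde y)$, gives
\[
\ip{b-\tilde b}{y-\tilde y}\ge\sum_j(\tilde\varrho'(b_j)-\tilde\varrho'(\tilde b_j))(b_j-\tilde b_j).
\]
Letting $\tilde y\to y$ along $e_i$, we find $\partial b_i/\partial y_i\le\min\{1,\Lambda(b_i+1/p)\}/\tau$. Hence $(2/p)\sum_i\partial b_i/\partial y_i\le\tau(r+t_r(b)+1)$. Combine this with \eqref{eq:gain} and \eqref{eq:top}.
\end{proof}

\begin{lemma}\label{le:gauss}
Let $\tau$ and $r$ be as in Lemma~\ref{le:det}. Let $G$ be centred Gaussian, with covariance operator $\Sigma$ such that $\kappa\,\mathrm{Id}\preceq p\Sigma\preceq\mathrm{Id}$, where $\kappa\ge0$. Then $B=\cD(\Theta+G)$ satisfies
\[
\E\big[\|B-\Theta\|_F^2+\tau t_r(s(B))\big]\le a_r(\Theta)^2+(2-\kappa+10\tau)d_r/p .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\Sigma$ is invertible. Gaussian integration by parts and positivity of the Jacobian give $\E\ip BG\le p^{-1}\E\dv\cD(\Theta+G)$. Let $Q(T)=\sum_{i\le r}s_i(T)^2$. Since $\|B-\Theta\|_F^2=\|\Theta\|_F^2-2\ip by+|b|^2+2\ip BG$, Lemma~\ref{le:det} bounds the left-hand side by
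\[
\|\Theta\|_F^2-\E Q(\Theta+G)+(2+10\tau)d_r/p .
\]
The function $Q$ is convex, and its gradient is $2T_r$ almost everywhere. Formula \eqref{eq:div} with $b_i=y_i\mathbf 1_{\{i\le r\}}$ shows that $T\mapsto T_r$ has divergence at least $d_r$, as noted in \cite{MCWZ}. The distributional Laplacian of a convex function is a nonnegative measure, so that of $Q$ is at least $2d_r$. For a standard Gaussian matrix $G_0$, Jensen's inequality and the heat equation now give
\[
\E Q(\Theta+G)\ge\E Q(\Theta+\sqrt{\kappa/p}\,G_0)\ge Q(\Theta)+\kappa d_r/p.\qedhere
\]
\end{proof}

\subsection{Universality of the singular values}
Fix $\Theta$, a covariance operator $\Sigma\preceq\mathrm{Id}/p$, and numbers $\ell\ge2+\log p$ and $L\ge p^{-1/2}$. Put $\eta=L^{1/8}$, and assume that $\eta\ell$ is below a small absolute constant. Let $\cW$ be the class of finite sums $W=\sum W_i$ of independent centred matrices such that $\|W_i\|_F\le L$ and $W$ has covariance $\Sigma$.

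Write $\cH(A)=\left(\begin{smallmatrix}0&A\\A^\intercal&0\end{smallmatrix}\right)$. For $W\in\cW$ we have $\|\sum\E\cH(W_i)^2\|=\|\E\cH(W)^2\|\le1$. Apply Lemma~\ref{le:bern} to $\cH(W_i)$ and to the centred versions of $\cH(W_i)^2$ and $W_i\otimes W_i$. With $\omega=K\ell$, this gives
\begin{equation}\label{eq:bern}
\begin{gathered}
\PP(\|W\|>\omega)\le(ep)^{-\ell},\qquad [\|W\|]_{4\ell}\le\omega,\\
\Big[\Big\|\sum\cH(W_i)^2\Big\|\Big]_{2\ell}\le K,\qquad
\Big[\Big\|\sum W_i\otimes W_i\Big\|\Big]_{2\ell}\le KL^2\ell .
\end{gathered}
\end{equation}
For $u\ge0$, define
\[
N_T(u)=\#\{j\le k:s_j(T)\ge u\},\qquad \bar N(u)=1+\sup_{W\in\cW}[N_{\Theta+W}(u)]_\ell .
\]
Let $\mathsf P$ be the spectral projector of $\cH(T)$ on $\{|x|\ge u\}$, and put $\|A\|_T=\|\mathsf P\cH(A)\|_F$. For any matrices $B_i$,
\begin{equation}\label{eq:count}
\sum\|B_i\|_T^2=\Tr\Big(\mathsf P\sum\cH(B_i)^2\Big)\le2N_T(u)\Big\|\sum\cH(B_i)^2\Big\|.
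\end{equation}
For $u=0$ this holds because the two diagonal blocks have equal traces. The same bound holds with expectations over the $B_i$ inside the sums.

In the next two lemmas, $g$ is an even $C^3$ function that vanishes on $[-u-\eta,u+\eta]$ and satisfies $|g''|,|g'''|\le\beta$. We put $\Phi(T)=\sum_jg(s_j(T))=\frac12\Tr g(\cH(T))$.

\begin{lemma}\label{le:pert}
If $\|A\|_F,\|\Delta\|_F\le2L$, then
\begin{align*}
|\Phi(T+\Delta)-\Phi(T)-D\Phi(T)[\Delta]|&\le K\beta\|\Delta\|_T^2,\\
|D^2\Phi(T+\Delta)[A,A]-D^2\Phi(T)[A,A]|&\le K\beta L(\|A\|_T^2+\|\Delta\|_T^2).
\end{align*}
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $\mathsf Q$ be the spectral projector of $\cH(T+t\Delta)$ on $\{|x|\ge u+\eta\}$. If $(x,e)$ and $(x',e')$ are eigenpairs of $\cH(T+t\Delta)$ and $\cH(T)$, then $(x-x')\ip e{e'}=t\ip e{\cH(\Delta)e'}$. As in the Davis--Kahan theorem, this gives $\|\mathsf Q(\mathrm{Id}-\mathsf P)\|_F\le\|\mathsf Q\cH(\Delta)\|_F/\eta$. Since $2L\le\eta/2$,
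\[
\|\mathsf Q\cH(A)\|_F\le\|A\|_T+\tfrac12\|\mathsf Q\cH(\Delta)\|_F .
\]
Taking $A=\Delta$ yields $\|\mathsf Q\cH(\Delta)\|_F\le2\|\Delta\|_T$, and then $\|\mathsf Q\cH(A)\|_F\le\|A\|_T+\|\Delta\|_T$ in general.

Work in an eigenbasis of $\cH(T+t\Delta)$, with eigenvalues $x_a$. By the Daleckii--Krein formulas, the derivatives at $T+t\Delta$ are
\[
D^2\Phi[A,A]=\frac12\sum_{a,b}g'[x_a,x_b]\cH(A)_{ab}^2,\qquad
D^3\Phi[A,A,\Delta]=\sum_{a,b,c}g'[x_a,x_b,x_c]\cH(A)_{ab}\cH(A)_{bc}\cH(\Delta)_{ca}.
\]
The divided differences of $g'$ are bounded by $\beta$, and they vanish unless one index belongs to the range of $\mathsf Q$. By Cauchy--Schwarz, the terms of the second sum in which $a$ is such an index contribute at most $\beta\|\mathsf Q\cH(A)\|_F\|\cH(A)\|_F\|\mathsf Q\cH(\Delta)\|_F$. The indices $b$ and $c$ are treated in the same way. The first expression is at most $\beta\|\mathsf Q\cH(A)\|_F^2$ in absolute value. Integrating in $t$ proves both bounds.
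\end{proof}

\begin{lemma}\label{le:trace}
Let $W,W'\in\cW$.
\begin{itemize}
\item[(i)] $|\E\Phi(\Theta+W)-\E\Phi(\Theta+W')|\le K\beta L\bar N(u)$.
\item[(ii)] Allow $g$ to take values in a separable Hilbert space, and let $\Phi_0$ be $\Phi$ plus a linear map. At $T=\Theta+W$,
\[
[\Phi_0(T)-\E\Phi_0(T)]_\ell\le KL\ell\Big(\beta\bar N(u)^{1/2}+\big[\|D\Phi_0(T)\|_{HS}\big]_{4\ell/3}\Big).
\]
If $\Phi_0=\Phi$ and $|g'|\le\beta$, the right-hand side is at most $K\beta L\ell\bar N(u)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use a form of Lindeberg's method. Take $W$ and $W'$ independent. Let $T=\Theta+\sum\epsilon_iW_i+\sum\epsilon_i'W_i'$, where the $\epsilon_i$ and $\epsilon_i'$ are independent Bernoulli variables with means $t$ and $1-t$. Then $T-\Theta\in\cW$. With $\tilde W_i$ an independent copy of $W_i$, the derivative of $\E\Phi(T)$ in $t$ is
\[
\sum_i\E\big[\Phi(T-\epsilon_iW_i+\tilde W_i)-\Phi(T-\epsilon_iW_i)\big]
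\]
minus the same sum for $W'$. Expand each term in $\tilde W_i$. The first-order part has mean zero. By Lemma~\ref{le:pert}, the rest equals $\frac12D^2\Phi(T)[\tilde W_i,\tilde W_i]$ up to $K\beta L(\|\tilde W_i\|_T^2+\|\epsilon_iW_i\|_T^2)$. In both sums the main terms add up to $\frac12\E\Tr(\Sigma D^2\Phi(T))$, so they cancel. By \eqref{eq:count}, \eqref{eq:bern} and Cauchy--Schwarz, the errors add up to at most $K\beta L\bar N(u)$.

(ii) By duality, the first bound of Lemma~\ref{le:pert} holds for vector-valued $g$. Put $\Delta_i=\tilde W_i-W_i$, so that $\|\Delta_i\|_T\le KL$. By \eqref{eq:count}, the variable $\mathsf V=\sum_i\E'|\Phi_0(T+\Delta_i)-\Phi_0(T)|^2$ satisfies
\[
\mathsf V\le K\|D\Phi_0(T)\|_{HS}^2\Big(\Big\|\sum W_i\otimes W_i\Big\|+\frac1p\Big)+K\beta^2L^2N_T(u)\Big(\Big\|\sum\cH(W_i)^2\Big\|+1\Big).
\]
Let $Q=|\Phi_0(T)-\E\Phi_0(T)|$. The Efron--Stein inequality in each coordinate gives $\E Q^2\le\E\mathsf V$, and Lemma~\ref{le:bblm} gives $[Q-\E Q]_\ell^2\le K\ell[\mathsf V]_{\ell/2}$. H\"older's inequality and \eqref{eq:bern} give the stated bound. For the last claim, note that $\|D\Phi(T)\|_{HS}^2=\sum_j|g'(s_j(T))|^2\le\beta^2N_T(u)$.
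\end{proof}

\begin{lemma}\label{le:univ}
Let $W,W'\in\cW$, $y=s(\Theta+W)$ and $y'=s(\Theta+W')$. Let $1\le r\le k$ be such that $s_{r+1}(\Theta)\le2$, and put $\zeta=K\ell^2\sqrt\eta$. With probability at least $1-Kpe^{-\ell}$,
\begin{gather}
\sum_{i\le j}|y_i-y_i'|\le K\eta\ell j\quad\text{for all }j\le k,\label{eq:U1}\\
|\ip b{y-y'}-\ip{\Theta_r}{W-W'}|\le\zeta\big(r+|b-s(\Theta)|^2+t_r(b)\big)\quad\text{for all }b\in\cK.\label{eq:U2}
\end{gather}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_t(x)=\chi((|x|-t)/\eta)$ and $n_W(t)=\sum_i\chi_t(y_i)$. Then $N_{\Theta+W}(t+\eta)\le n_W(t)\le N_{\Theta+W}(t)$. Lemma~\ref{le:trace} with $\beta=K\eta^{-3}$ gives, for $u\ge0$ and every $W''\in\cW$,
\begin{equation}\label{eq:n}
[n_{W''}(u+\eta)-\E n_W(u+\eta)]_\ell\le\eta\bar N(u).
\end{equation}

\emph{Step 1: a level for $y_j$.} Let $u_j$ be the smallest point of the grid $\{0,2\eta,4\eta,\dots\}$ at which $\bar N\le8j$. It exists by \eqref{eq:bern}. We claim that $y_j\ge u_j-K\eta\ell$ with probability at least $1-e^{-\ell}$. The same then holds for $y_j'$.

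The claim is trivial if $u_j\le K\eta\ell$. Otherwise, note that $8j<\bar N\le k+1$ at the grid points below $u_j$. So there are two consecutive grid points $u$ and $u+2\eta$ in $[u_j-K\eta\ell,u_j)$ such that $\bar N(u)\le2N'$, where $N'=\bar N(u+2\eta)>8j$. Taking the supremum over $W''$ in \eqref{eq:n} gives $\E n_W(u+\eta)\ge N'-1-2\eta N'\ge3N'/4$. By \eqref{eq:n} with $W''=W$ and Markov's inequality, $n_W(u+\eta)\ge3N'/4-2e\eta N'\ge j$ with probability at least $1-e^{-\ell}$. On this event $y_j\ge u$.

\emph{Step 2: proof of \eqref{eq:U1}.} Let $D(t)=n_W(t)-n_{W'}(t)$. All integrals in this step are over $t\ge u_j+\eta$. Lemma~\ref{le:trace}(i), with $g=\int\operatorname{sign}(\E D(t))\chi_t\,dt$, gives $\int|\E D|\le\eta j$. Lemma~\ref{le:trace}(ii), with $g(x)=(\chi_t(x))_t\in L^2(dt)$, gives $\int(D-\E D)^2\le\eta j$ with probability at least $1-2e^{-\ell}$. In both cases $\beta=K\eta^{-3}$ is admissible. Since $\min(|a+c|,(a+c)^2)\le2|a|+4c^2$, we obtain
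\[
\int\min(|D|,D^2)\le6\eta j .
\]
Say that an index $i$ crosses $t$ if $\min(y_i,y_i')\le t\le\max(y_i,y_i')-\eta$. Suppose for instance that $y_i'\le t\le y_i-\eta$. Then $\chi_t(y_l)=1$ for $l\le i$, and $\chi_t(y_l')=0$ for $l\ge i$. So all terms of $D(t)$ are nonnegative, and each crossing index contributes $1$. The number of crossing indices is therefore an integer at most $|D(t)|$, hence at most $\min(|D(t)|,D(t)^2)$.

By Step 1, each $i\le j$ crosses a set of levels $t\ge u_j+\eta$ of length at least $|y_i-y_i'|-K\eta\ell$. Integrating in $t$ and taking a union bound over $j$ proves \eqref{eq:U1}.

\emph{Step 3: large singular values.} Let $u=\omega+3$. If $\|W\|\le\omega$, then $N_{\Theta+W}(u)\le r$, so $\bar N(u)\le3r$ by \eqref{eq:bern}. Define $g$ by $g(0)=g'(0)=0$ and $g''(x)=\chi(|x|-u-1)$. Then $\beta=K$ is admissible and $|g'(x)-x|\le u+2$.

Put $\Phi_0(T)=\Phi(T)-\ip{\Theta_r}T$. Its gradient at $T=\Theta+W$ has rank at most $N_T(u)+r$ and operator norm at most $u+4+\|W\|$. By H\"older's inequality, $[\|D\Phi_0(T)\|_{HS}]_{4\ell/3}\le K\ell\sqrt r$. By both parts of Lemma~\ref{le:trace}, with probability at least $1-2e^{-\ell}$,
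\[
|\Phi(\Theta+W)-\Phi(\Theta+W')-\ip{\Theta_r}{W-W'}|\le KL\ell^2r .
\]
We may also assume that $\|W\|,\|W'\|\le\omega$. By the mean value theorem, $\Phi(\Theta+W)-\Phi(\Theta+W')=\ip\gamma{y-y'}$, where $\gamma_i=0$ for $i>r$ and $|\gamma_i-s_i(\Theta)|\le K\ell$ for all $i$.

It remains to bound $\ip{b-\gamma}{y-y'}$. By \eqref{eq:U1} and $|y_i-y_i'|\le2\omega$, the indices $i\le2r$ contribute at most $K\ell\sqrt{\eta r}\,|b-s(\Theta)|+K\eta\ell^2r$. By summation by parts, the other indices contribute at most $K\eta\ell\sum_{j>2r}(b_j-b_{j+1})j$. This is at most $2K\eta\ell\,t_r(b)$, because $j\le2(j-r)$ in the sum. These bounds give \eqref{eq:U2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:den} and Corollary~\ref{co:any}}
By scaling, take $v=1/p$. Put $\kappa=v_-/v$ and $\ell=3\log(3p/\varepsilon)$, and replace $\lambda$ by $\lambda+p^{-1/2}$. Let $R\ge1$ be the minimum in the statement. When the exponent in the hypothesis is large enough, $p$ is large, $\tau^2\ge2\Lambda/p$, and $L=4\lambda\ell$ is so small that Lemma~\ref{le:univ} applies with $\zeta\le\tau^4/(48\Lambda)$.

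\emph{Truncation.} We have $\sum_i\E\|W_i\|_F^2\mathbf 1_{\{\|W_i\|_F>L/2\}}\le p^2e^{-2\ell}\le\varepsilon p^{-4}/2$. Hence no summand exceeds $L/2$ in norm, with probability at least $1-\varepsilon/2$. Truncate the summands at this level and recentre them. This moves $\Theta$ by at most $p^{-3}$, does not increase the covariance, and lowers $\kappa$ by at most $p^{-3}$. These changes are absorbed by the factor $1+K\tau$, so we may assume that $W\in\cW$.

Let $r$ attain $R$. Then $r\le R$, and comparison with $r+1$ gives $s_{r+1}(\Theta)\le2$.

\emph{A nearly Gaussian copy.} Let $W'\in\cW$ be independent of $W$ and equal to $N^{-1/2}$ times a sum of $N$ independent copies of $W$. Put $T=\Theta+W$, $B=\cD(T)$, $b=s(B)$ and $\cL=\|B-\Theta\|_F^2$. Define $T'$, $B'$, $b'$ and $\cL'$ in the same way from $W'$. By Lemma~\ref{le:gauss}, Markov's inequality and the central limit theorem, for large $N$ the event
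\begin{equation}\label{eq:good}
\cL'+\tau t_r(b')<(1+\tau)(1+10\tau)R
\end{equation}
has probability at least $\tau/2$.

Let $\theta=\tau^2/4$. Apply \eqref{eq:U2} to the signal $\Theta$ and the vector $b'$. Apply it also to the signal $(1-\theta)\Theta$ and the vector $(1-\theta)b$, and divide by $1-\theta$. Put
\[
c=\ip{\Theta_r}{W-W'},\qquad \mathsf e=2\zeta(r+\cL+t_r(b)),\qquad \mathsf e'=2\zeta(r+\cL'+t_r(b')).
\]
Let $B''$ have the singular values $b$ and the singular vectors of $T'-\theta\Theta$. Outside an event of probability $Kpe^{-\ell}$, the inequalities of Mirsky and von Neumann and the optimality of $B$ give
\begin{align*}
\ip{B''}{T'-\theta\Theta}&\ge\ip b{s(T-\theta\Theta)}-c-\mathsf e\ge\ip B{T-\theta\Theta}-c-\mathsf e,\\
\ip BT-\Omega(b)&\ge\ip{b'}{s(T)}-\Omega(b')\ge\ip{B'}{T'}-\Omega(b')+c-\mathsf e'.
\end{align*}
Let $\mathsf g=\ip{B'-B''}{T'}-\Omega(b')+\Omega(b)$ be the optimality gap of $B''$ for the data $T'$. Adding the two lines and using $\|B''\|_F=\|B\|_F$, we get
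\begin{equation}\label{eq:gap}
\mathsf g\le\theta\ip{B-B''}\Theta+\mathsf e+\mathsf e'=\frac\theta2\big(\|B''-\Theta\|_F^2-\cL\big)+\mathsf e+\mathsf e'.
\end{equation}

\emph{Two lower bounds on the gap.} Strong convexity gives $\mathsf g\ge\frac\tau2\|B''-B'\|_F^2$. Hence
\[
\frac\theta2\|B''-\Theta\|_F^2\le\frac\theta2(1+\tau)\cL'+\frac{\mathsf g}2 .
\]
Next, $\mathsf g\ge\ip{b'-b}{s(T')}-\Omega(b')+\Omega(b)$. By optimality of $b'$, this is at least the sum over $j$ of the Bregman divergences of $\tilde\varrho$ between $b_j$ and $b_j'$. With $\alpha=b_j+1/p$ and $\alpha'=b_j'+1/p$, each divergence is nonnegative and at least
\[
\frac\tau\Lambda\Big(\alpha\log\frac\alpha{\alpha'}-\alpha+\alpha'\Big)\ge\frac\tau\Lambda(\alpha-2\alpha').
\]
Summing over $j>r$ yields $t_r(b)\le2t_r(b')+1+\Lambda\mathsf g/\tau$.

Insert both bounds in \eqref{eq:gap}. Since $2\zeta\Lambda/\tau\le1/2$, the terms in $\mathsf g$ can be dropped. Since $4\zeta/\theta\le\tau^2/3$, what remains implies
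\[
(1-\tau^2)\cL\le(1+2\tau)\big(\cL'+\tau t_r(b')\big)+\tau^2r .
\]
Together with \eqref{eq:good}, this gives $\cL\le(1+K\tau)R$. The event $\{\cL>(1+K\tau)R\}$ is independent of \eqref{eq:good}, so its probability is at most $Kpe^{-\ell}/(\tau/2)\le\varepsilon/2$. This proves Theorem~\ref{th:den}.

For Corollary~\ref{co:any}, expanding the exponential under Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:exp}
\E\big[E_i^2e^{|E_i|/(2\xi)}\big]\le8\sigma^2 .
\end{equation}
Apply Theorem~\ref{th:den} with $W_i=E_iA_i$ and $\lambda=2\xi$, noting that $\|A_i\|_F\le1$ and $\sum\|A_i\|_F^2=pk$.\qed

\subsection{Proof of Theorem~\ref{th:blr} and Corollary~\ref{co:blr}}
Take $\sigma=1$. The symbols $o$, $O$, $o_P$ and $O_P$ may depend on $J$ and $\xi$, but $K$ does not. In $\E_P$ and $\Var_P$, only $\mathcal E\sim P$ is random.

\begin{lemma}\label{le:score}
Suppose that the score step uses $N\to\infty$ residuals $\mathcal E_i+\Delta_i$. Let the $\mathcal E_i\sim P$ be i.i.d.\ and independent of the $\Delta_i$, and let $N^{-1}\sum|\Delta_i|=o_P(1)$. Put $\mathsf b(t)=\E_P[\hat\psi(\mathcal E+t)-\hat\psi(\mathcal E)]-t$. Then
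\[
\hat v=\Var_P\hat\psi+1/J+o_P(1),\qquad \hat c-\E_P\hat\psi=N^{-1}\sum\mathsf b(\Delta_i)+O_P(N^{-1/2}).
\]
Moreover, with probability tending to one, $\hat v\le v_J+2/J$ and $|\mathsf b(t)|\le3|t|/J+Jt^2$ for all $t$.
\end{lemma}

\begin{proof}
Condition on the $\Delta_i$, and let $\hat H$ be the empirical distribution function of the residuals. For $\psi\in\Psi_J$, the functions $\psi$, $\psi'$ and $\psi^2$ are $2J^2$-Lipschitz and supported in $[-J,J]$. Their empirical means therefore differ from their expectations by at most $2J^2\int_{-J}^J|\hat H-\E\hat H|=O_P(N^{-1/2})$, uniformly in $\psi$. Since also $N^{-1}\sum\mathcal E_i=O_P(N^{-1/2})$, the formula for $\hat c$ follows.

The shifts $\Delta_i$ change these expectations by $o_P(1)$, uniformly in $\psi$. This gives the formula for $\hat v$. It also gives $\Var_P\hat\psi+J|\E_P\hat\psi'-1|\le v_J+o_P(1)$. We conclude by $v_J\le2$ and Taylor's formula.
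\end{proof}

We shall also use that every $\psi\in\Psi_J$ satisfies
\begin{equation}\label{eq:var}
|\Var_P\psi(\mathcal E+t)-\Var_P\psi(\mathcal E)|\le2J^2|t| .
\end{equation}
Put $R=\min_{1\le r\le k}\{a_r(\Theta^*)^2+d_r\}\ge p$. The statements below hold with probability tending to one, and Theorem~\ref{th:den} is used with $\varepsilon=1/p$.

\emph{The partition.} Since $h\log p\to0$, Lemma~\ref{le:bern} gives $\|\Gamma_l-\mathrm{Id}/J\|=o_P(1)$ for $l=0,1$. Also $|\cS_1|=(1+o_P(1))nq/J$. We condition on the partition.

\emph{The pilot.} The matrix $T_0-\Theta^*=\sum_{\cS_0}E_i\Gamma_0^{-1}A_i$ has covariance at most $\Gamma_0^{-1}\preceq2J\,\mathrm{Id}$. By \eqref{eq:exp}, Theorem~\ref{th:den} applies with $v=2J$, $v_-=0$ and $\lambda=4J\xi$. Hence
\begin{equation}\label{eq:pilot}
\|\Theta^0-\Theta^*\|_F^2\le KJR .
\end{equation}
Let $h_i=\|A_i\|_F^2$. The variable $\ip{A_i}{T_0-\Theta^*}$ is a linear combination of the errors. Its coefficients are bounded by $2J\sqrt{h_ih}$, and their squares add up to at most $2Jh_i$. Put $t=w^2/(4J(1+\xi)h)$, which is a fixed multiple of $(\log p)/w$. For $t\ge2$ and $w\le1$, the scalar Bernstein inequality gives
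\[
\PP\big(|\ip{A_i}{T_0-\Theta^*}|>w\big)\le2e^{-t\sqrt{h/h_i}}\le2e^{-t}h_i/h .
\]
The sum over $i$ is $2pke^{-t}/h=O(p^2t^3e^{-t})$, which tends to zero. So every interval in the pilot step contains $F_i^*$. Consequently $\Delta_i=F_i^*-F_i$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta_i|\le\min\big\{2w,\ |\ip{A_i}{\Theta^0-\Theta^*}|\big\}.
\end{equation}
Lemma~\ref{le:score} now applies, and $|\mathsf b(\Delta_i)|\le4|\Delta_i|/J$ for all $i$.

\emph{The last step.} Condition also on the data in $\cS_0\cup\cS_1$. Write $U^\intercal\tilde YV=\Theta+W$, where $\Theta$ is the conditional mean. Then
\[
\Theta-\Theta^*=-\sum_{\cS_0\cup\cS_1}\Delta_iA_i+\sum_{\cS_2}\mathsf b(\Delta_i)A_i+(\E_P\hat\psi-\hat c)\sum_{\cS_2}A_i .
\]
By \eqref{eq:Delta}, the first term has norm at most $\|\Gamma_0+\Gamma_1\|\,\|\Theta^0-\Theta^*\|_F$, and the second at most $(4/J)\|\Theta^0-\Theta^*\|_F$. The squared norm of the third is at most
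\[
nq(\hat c-\E_P\hat\psi)^2\le\frac{2nq}{|\cS_1|}\sum_{\cS_1}\mathsf b(\Delta_i)^2+O_P(1)\le\frac KJ\|\Gamma_1\|\,\|\Theta^0-\Theta^*\|_F^2+O_P(1).
\]
By \eqref{eq:pilot} and $R\to\infty$, we conclude that $\|\Theta-\Theta^*\|_F^2\le KR/J$.

The matrix $W$ is a sum of independent centred matrices of norm at most $2J$. Its covariance is $\sum_{\cS_2}\Var_P\hat\psi(\mathcal E+\Delta_i)\,A_i\otimes A_i$. By \eqref{eq:var} and Lemma~\ref{le:score}, this lies between $(\hat v-K/J)_+\mathrm{Id}$ and $\hat v\,\mathrm{Id}$, and $1/J\le\hat v\le v_J+2/J$. Apply Theorem~\ref{th:den} with $\lambda=2J$. Since $a_r$ is $1$-Lipschitz, we obtain for every $r$, with $a_r=a_r(\Theta^*)$,
\begin{equation}\label{eq:end}
\|\widehat F-F^*\|_F\le\Big((1+K/J)\big(a_r^2+(v_J+K/J)d_r\big)\Big)^{1/2}+K\Big(\frac{a_r^2+d_r}J\Big)^{1/2}.
\end{equation}
Squaring and using $v_J\le2$ proves Theorem~\ref{th:blr}.

The theorem holds along every sequence of models. So for each $J$ there is $\theta_J>0$, depending only on $J$ and $\xi$, such that the failure probability is at most $1/J$ whenever $1/p+h\log p\le\theta_J$. We may take $\theta_J$ decreasing to zero. Choose the largest $J$ that satisfies this condition, or $J_0$ if there is none. Since $\lim_Jv_J\le1/I$, Corollary~\ref{co:blr} follows.\qed

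\subsection{Proof of Theorem~\ref{th:low}}
We use a truncated form of the van Trees argument \cite{GL}. For $a=(a_{11},a_{12},a_{21})\in[-\alpha,\alpha]^{d_r}$ and large $\gamma$, consider the matrix of rank $r$
\[
\Theta(a)=\begin{pmatrix}\gamma\mathbf I_r+a_{11}&a_{12}\\a_{21}&a_{21}(\gamma\mathbf I_r+a_{11})^{-1}a_{12}\end{pmatrix}.
\]
As $\gamma\to\infty$, $\|\partial_j\Theta(a)\|_F\to1$ uniformly in $a$, for each coordinate $j$. Take $\Theta^*=\Theta(a)$. Reading off the corresponding entries of $U^\intercal\tilde FV$ gives an estimator $\tilde a$ with $|\tilde a-a|\le\|\tilde F-F^*\|_F$.

Draw $a$ from the density $\prod_j\alpha^{-1}\cos^2(\pi a_j/(2\alpha))$, and let $\rho$ be the joint density of $(a,Y)$. Then
\[
\E|\nabla_a\log\rho|^2=\sum_j\big(I\,\E\|\partial_j\Theta(a)\|_F^2+\pi^2/\alpha^2\big).
\]
Let $u=(td_r/I)^{1/2}$ and $\mathsf f(x)=x\min(1,u/|x|)$. We have $|\mathsf f|\le u$, and $\dv\mathsf f\ge d_r\mathbf 1_{\{|x|\le u\}}$ almost everywhere. Integration by parts in $a$ gives
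\[
d_r\,\PP(|a-\tilde a|\le u)\le-\E\ip{\mathsf f(a-\tilde a)}{\nabla_a\log\rho}\le u\big(\E|\nabla_a\log\rho|^2\big)^{1/2}.
\]
Let $\gamma\to\infty$ and then $\alpha\to\infty$. The right-hand side tends to $d_r\sqrt t$, which proves the theorem. In the model of Section~\ref{s:imc}, the only change is that $I$ becomes $mI$. This proves the claim in Remark~\ref{re:imc}.\qed

\subsection{Proof of Theorem~\ref{th:imc}}
Take $\sigma=1$ and keep the conventions of the proof of Theorem~\ref{th:blr}. The pilot input has mean $M^*$. Its covariance is at most $\mathrm{Id}/m_0$, because $\E[Y_i^2\mid\mathcal I_i]\le1$. Its centred summands have norm at most $(|\mathcal E_i|+2)\max(\|A_i\|_F,1)/m_0$. By \eqref{eq:exp} and the condition on $m$, Theorem~\ref{th:den} applies with $\lambda=2(1+\xi)\sqrt{\mu pk}/m_0$. Hence $\|\Theta^0-M^*\|_F^2\le KJR_m$.

Condition on $\cS_0$. Let $A$ be a fresh copy of $A_1$, and put $\Delta=\ip A{M^*-\Theta^0}$. Since $\varkappa R_m\to0$,
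\begin{equation}\label{eq:L4}
[\Delta]_2^2\le KJR_m,\qquad [\Delta^2]_2\le\sqrt\varkappa\,[\Delta]_2^2=o([\Delta]_2),\qquad
\sup_{\|B\|_F=1}\E\big[|\Delta|\ip AB^2\big]\le\sqrt\varkappa\,[\Delta]_2=o(1).
\end{equation}
On $\cS_1$, Chebyshev's inequality shows that the average of $|\Delta_i|$ is at most $(1+o_P(1))[\Delta]_2$. By Markov's inequality, the average of $\Delta_i^2$ is $o_P([\Delta]_2)$. Lemma~\ref{le:score} and $R_m\ge p/m$ then give
\[
(\hat c-\E_P\hat\psi)^2+[\mathsf b(\Delta)]_2^2\le KR_m/J .
\]

Condition also on $\cS_1$, and write the argument of $\cD_{\hat v/m_2}$ as its mean $\Theta$ plus $W$. Since $\E[\Delta A]=M^*-\Theta^0$, we have $\Theta-M^*=\E[(\mathsf b(\Delta)+\E_P\hat\psi-\hat c)A]$. Bessel's inequality gives $\|\Theta-M^*\|_F^2\le KR_m/J$. For $\|B\|_F=1$,
\[
m_2\Var\ip BW=\E\big[\Var_P\hat\psi(\mathcal E+\Delta)\,\ip AB^2\big]+\Var\big((\E_P\hat\psi(\mathcal E+\Delta)-\hat c)\ip AB\big).
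\]
By \eqref{eq:var} and \eqref{eq:L4}, the first term is $\Var_P\hat\psi+o(1)$, uniformly in $B$. The second is $o(1)$, because $(\E_P\hat\psi(\mathcal E+\Delta)-\hat c)^2\le4J^2|\Delta|+o(1)$. So $m_2$ times the covariance of $W$ lies between $(\hat v-K/J)_+\mathrm{Id}$ and $\hat v\,\mathrm{Id}$.

The summands of $W$ have norm at most $\lambda=KJ\sqrt{\mu pk}/m_2$, and $\hat v\ge1/J$. Theorem~\ref{th:den} therefore applies. It bounds $\|\widehat M-M^*\|_F$ by the right-hand side of \eqref{eq:end}, with $a_r=a_r(M^*)$ and with $d_r/m$ in place of $d_r$. Squaring gives the inequality. The last assertion follows by the diagonal argument used for Corollary~\ref{co:blr}.\qed

\section{Comments on implementation}
Evaluating $\cD_v$ takes one singular value decomposition and the minimisation of the strongly convex function $\Omega(b)-\ip by$ over $\cK\subset\R^k$. The gradient of $\Omega$ comes from the strongly concave problem in \eqref{eq:Omega}. The score step is also a convex problem, over functions of one variable. No Monte Carlo sampling is needed. The tuning above was chosen for the proofs, and we have not run numerical experiments.

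\end{document}
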